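# Certifying Text-Generation under Data-Shift: An Observable and Minimax-Optimal Adaptation Bound for Dialogue

Claude

*Autonomous unpublished manuscript*

## Abstract

A dialogue system can degrade when its environment changes, and repeating a human evaluation is expensive. Sicilia and Alikhani (2022) bound the degradation by an energy statistic together with three unobserved terms, and they leave sample complexity open. We give a finite-sample bound that eliminates two of these terms and their independence hypothesis. The third term is the cost of clustering dialogues, and it disappears if no clustering is used. Our statistic uses only generated text. With $n$ contexts, $m$ generated dialogues per context and environment, and $k$ clusters, it exceeds the smallest valid test-independent bound by

$$
O\Big(\frac1{\sqrt n}+\min\Big\{1,\ \sqrt{\frac{k}{m\log (enm)}}+\frac{\sqrt k}{m}\Big\}\Big)
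$$

at fixed confidence. We prove a matching lower bound for all valid statistics, including the dependence on the confidence level. We also give a population bound that is never worse than the energy bound.

## 1 Introduction

The quality of generated dialogue is usually measured once, in one environment. Then an encoder is retrained, or users start to answer differently, and the measurement goes out of date. New dialogues are cheap to generate, but new human judgments are not.

The LEATHER framework of Sicilia and Alikhani (2022) formalizes this problem. Its main theorem compares the error in a target environment $\mathsf T$ with the error in a source environment $\mathsf S$:

$$
\mathbf{TD}_{\mathsf T}\le \gamma+\varphi+\mathbf{TD}_{\mathsf S}+\sqrt{\varepsilon_c\,\delta}. \tag{1}
$$

The energy $\varepsilon_c$ can be estimated from generated text. The terms $\gamma,\varphi,\delta$ depend on the evaluation itself. Moreover, $\varphi$ can equal $1$ when nothing has shifted.

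*Our aim is to replace $\varphi+\sqrt{\varepsilon_c\delta}$ by a number computed from finitely many generated dialogues, and to make that number as small as the data allow.* The contributions are as follows.

1. In Section 4.1, we sharpen (1) and identify the smallest replacement $\tau$ that is valid for all tests.
2. In Section 4.2, we prove the main bound. With high probability, an explicit statistic $\hat\Delta$ satisfies $|\mathbf{TD}_{\mathsf T}-\mathbf{TD}_{\mathsf S}|\le\gamma+\hat\Delta$ for all tests at once, and its slack $\hat\Delta-\tau$ obeys the rate above.
3. In Section 4.3, we show that this rate is optimal up to a universal constant. With unlimited contexts, the optimal slack has order $\min\{1,\sqrt k/m\}$. It has order $1/m$ if tests cannot see the context.

## 2 Related Works

**Theories of Text-Generation and Data-Shift.** The closest work is Sicilia and Alikhani (2022). Their follow-up (2023) gives a finite-sample bound for finite model classes, using observed test scores. Total variation has been used in adaptation bounds since Ben-David et al. (2010), and Theorem 4.1(a) is that standard inequality applied within each context. Huang et al. (2022) study kernel discrepancies between conditional generators. Our main contribution is the optimal finite-sample certificate.

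**Estimation of Distances.** For one pair of distributions on $k$ symbols, Jiao et al. (2018) estimate total variation from $m$ samples at the minimax rate $\sqrt{k/(m\log m)}$, when $m\gtrsim k/\log k$ and $\log m\lesssim\log k$. Averaging their estimator over contexts does not reduce its bias. Price et al. (2026) treat autoregressive models under stronger access, namely prefix queries or logits. Hore and Barber (2026) give confidence bounds for a blurred total variation.

**Populations of Parameters.** For $n$ coins tossed $m$ times each, the distribution of biases can be learned at rate $1/m$ when $m\lesssim\log n$ (Tian et al., 2017). The rate is $1/\sqrt{m\log n}$ in a range of larger $m$ (Vinayak et al., 2019a), and Vinayak et al. (2019b) study paired coins. These results concern binary outcomes. For average total variation, we determine the joint dependence on alphabet size, both sample sizes and confidence. The threshold $m\asymp\sqrt k$ has a counterpart in the polynomial-method lower bound of Bun et al. (2018) for statistical distance, which holds up to logarithmic factors. Kayal et al. (2026) also connect moment matching with quantum query bounds.

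**Proof Techniques.** Unbiased estimation of a smooth surrogate, paired with moment-matching lower bounds, follows Lepski et al. (1999) and Cai and Low (2011). From Jiao et al. (2018) we take the factorization $|\lambda-\lambda'|=|\sqrt\lambda-\sqrt{\lambda'}|(\sqrt\lambda+\sqrt{\lambda'})$, the removal of the constant term, and the form of the complexity $\Lambda$ below. The Poisson representation of the noncentral chi-square law is classical, as are distinct densities whose characteristic functions agree near zero. We add a single global majorant whose unbiased estimator has bounded increments. We also use a map to the sphere to match moments exactly on the probability simplex.

## 3 Theory with Examples

### 3.1 Terminology

**Dialogues and Tests.** Let $C$ be a random context, $D\in\mathcal D$ a human dialogue, and $U\in\mathcal U$ any further input to the evaluation. Their joint law is arbitrary. A *test* is a measurable map $h:\mathcal D\times\mathcal U\to[0,1]$, and we put $H=h(D,U)$. The test is *context-blind* if $U$ is independent of $C$.

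**Environments.** Fix the learner's parameters $\theta$. Generation depends on $(C,D,U)$ only through the context. That is, given $(C,D,U)$, the target dialogue $\tilde D_1$ has law $\mathbb P_\theta(C)$ and the source dialogue $\tilde D_2$ has law $\mathbb Q_\theta(C)$. The *test divergences* are

$$
\mathbf{TD}_{\mathsf T}=\mathbf E|H-h(\tilde D_1,U)|,\qquad \mathbf{TD}_{\mathsf S}=\mathbf E|H-h(\tilde D_2,U)|.
$$

**Coarsening.** A *coarsening* is a fixed measurable map $c:\mathcal D\to\mathcal D$ with countable range of size $k\le\infty$. Its cost is

$$
\gamma=\sum_{i=1,2}\mathbf E|h(c(\tilde D_i),U)-h(\tilde D_i,U)|.
$$

When dialogues are finite strings, the identity is allowed and has $\gamma=0$. Let $p_C$ and $q_C$ be the mass functions of $c(\tilde D_1)$ and $c(\tilde D_2)$ given $C$. Sums over $x$ run over $c(\mathcal D)$. Constants hidden by $O(\cdot)$ and $\lesssim$ are universal.

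### 3.2 The Energy Bound

Inequality (1) assumes that $k<\infty$ and that $\tilde D_1,\tilde D_2,U$ are pairwise independent. Write $\bar p=\mathbf Ep_C$ and $\bar q=\mathbf Eq_C$. Expanding the definition of the discrete energy gives $\varepsilon_c=\sum_x(\bar p(x)-\bar q(x))^2$. The other terms are

$$
\varphi=\sum_{i=1,2}\mathbf E|g(c(\tilde D_i),U)-H|,\qquad \delta=\mathbf E\sum_x|g(x,U)-h(x,U)|,
$$

where $g:\mathcal D\times\mathcal U\to[0,1]$ minimizes the first expression.

**Example (*GuessWhat?!*).** Let $C$ be a fair bit recording whether an image calls for a color question. Dialogue $1$ asks one and dialogue $0$ does not. Take $D=C$ and $h(d,u)=d$, and let $c$ fix both dialogues.

- Suppose the source outputs $C$ and the target tosses a fair coin. The test divergence rises from $0$ to $1/2$, yet $\varepsilon_c=0$.
- Suppose both environments toss fair coins. Nothing has shifted, yet $\varphi=1$ and (1) is vacuous.

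**Example (BLEU).** Here $U=D$ is a reference dialogue. It is generally correlated with generated text through the context, so the hypothesis of (1) fails.

**Problem.** Pooling over contexts hides shifts, and $\varphi$ must pay for whatever might be hidden. We will instead compare dialogues generated for the same context.

## 4 Certified Text-Generation under Data-Shift

### 4.1 A Sharp Population Bound

**Definition 4.1.** The *conditional variation* and, for $k<\infty$, its context-blind version are

$$
\tau=\tfrac12\,\mathbf E\sum_x|p_C(x)-q_C(x)|,\qquad \kappa=\max_{A\subseteq c(\mathcal D)}\mathbf E|p_C(A)-q_C(A)|\le\tau .
$$

**Theorem 4.1.** *Fix a coarsening $c$.*

*(a) Every test satisfies $|\mathbf{TD}_{\mathsf T}-\mathbf{TD}_{\mathsf S}|\le\gamma+\tau$.*

*(b) For context-blind tests and $k<\infty$, one may replace $\tau$ by $\kappa$.*

*(c) If $k<\infty$ and $U$ is independent of each $\tilde D_i$, then*

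$$
|\mathbf{TD}_{\mathsf T}-\mathbf{TD}_{\mathsf S}|\le\gamma+\min\big\{\tau,\ \varphi_\star+\sqrt{\varepsilon_c\delta}\big\},
$$

*where $\varphi_\star=\mathbf E\sum_x|p_C(x)-q_C(x)|\,|g(x,U)-H|\le\min\{\varphi,2\tau\}$.*

*(d) Suppose $c\circ c=c$. For any context law and environments, some choice of $(D,U,h)$ has $\gamma=0$ and $\mathbf{TD}_{\mathsf T}-\mathbf{TD}_{\mathsf S}=\tau$. If $k<\infty$, some context-blind choice has $\gamma=0$ and difference $\kappa$.*

Part (c) implies (1). In the two *GuessWhat?!* cases, $\tau$ is $1/2$ and $0$, which are the true changes. For a particular test, the unobserved quantity $\varphi_\star+\sqrt{\varepsilon_c\delta}$ may be smaller than $\tau$. By (d), however, no bound on the change that ignores the test and the human dialogue can be smaller than $\tau$.

### 4.2 An Observable Adaptation Bound

**The Sample.** Draw $n$ independent contexts. For each, generate $m\ge1$ dialogues in each environment, independently given the contexts. Fix a failure probability $\eta\in(0,1)$ and set

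$$
N=\frac{n}{\log(4/\eta)},\qquad L=\min\{m,\log(eNm)\}.
$$

We assume $N\ge1$ throughout, so $1\le L\le m$.

**The Statistic and Computation.** Define the entire functions

$$
R(t)=\frac2\pi\int_0^1\frac{1-\cos\omega t}{\omega^2}\,d\omega,\qquad F(a,b)=\big(R(a-b)+4\big)\big(R(a+b)+4\big)-16 .
$$

The function $F$ is symmetric, even in each variable, and zero at the origin. So $F(a,b)=\sum_{r,s\ge0}\alpha_{rs}a^{2r}b^{2s}$ with $\alpha_{00}=0$. Put $\sigma=\sqrt L/4$ and

$$
f(j,l)=\sum_{r\le j,\ s\le l}\alpha_{rs}\,\sigma^{2r+2s-2}\,(j)_r\,(l)_s,
$$

where $(j)_r=j(j-1)\cdots(j-r+1)$.

**Definition 4.2.** For one context, let $X_j(x)$ count how many of the first $j$ target dialogues are mapped to $x$ by $c$. Define $Y_l(x)$ likewise for the source. With $\nu=m/8$ and $w_j=e^{-\nu}\nu^j/j!$, put

$$
W=\frac1{2\nu}\sum_{j,l=0}^m w_jw_l\sum_x f\big(X_j(x),Y_l(x)\big).
$$

Let $\overline W$ be the average of $W$ over the $n$ contexts. With $K=56e^{L/8}$, define

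$$
\hat\Delta=\overline W+\rho,\qquad \rho=\frac3{\sqrt N}+\frac{8K}{\sqrt{Nm}}+2Ke^{-m}.
$$

Since $f(0,0)=0$, only observed clusters contribute, and $k$ need not be known. The energy is built from pairs of dialogues that share a cluster. The statistic $W$ counts such coincidences of all orders, within a context.

**Adaptation Bound.** With $\mu_C=(p_C+q_C)/2$, define

$$
\Lambda(t)=\mathbf E\sum_x\min\Big\{\mu_C(x),\sqrt{\mu_C(x)/t}\Big\}\le\min\{1,\sqrt{k/t}\}.
$$

The inequality follows from Cauchy–Schwarz.

**Theorem 4.2 (Main Bound).** *For any context law, environments and coarsening, the following holds with probability at least $1-\eta$. Simultaneously for all $(D,U,h)$,*

$$
|\mathbf{TD}_{\mathsf T}-\mathbf{TD}_{\mathsf S}|\le\gamma+\hat\Delta, \tag{2}
$$

*and*

$$
\tau\le\hat\Delta\le\tau+O\big(N^{-1/2}+\Lambda(mL)\big). \tag{3}
$$

*In particular, $\hat\Delta-\tau=O(\mathcal R)$, where*

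$$
\mathcal R=\frac1{\sqrt N}+\min\Big\{1,\sqrt{\frac{k}{mL}}\Big\}.
$$

**Unobserved Terms.**

1. The terms $\varphi$ and $\delta$ are absent from (2). No independence of $U$ is required, so BLEU and image-dependent human judgments are covered.
2. The term $\gamma$ is the same as in (1). For countable $\mathcal D$ and the identity coarsening, it vanishes too. The slack still tends to zero as $n,m\to\infty$, because $\Lambda(t)\to0$ by dominated convergence.
3. The slack adapts to the diversity within a context. If each $\mu_C$ is supported on at most $k_0$ clusters, then $k_0$ replaces $k$, even when those clusters vary with $C$.

### 4.3 The Bound is Optimal

**Definition 4.3.** Let contexts take values in $\mathbb N$, let $\mathcal D=\{1,\dots,k\}$, and let $c$ be the identity. A *certificate* is a possibly randomized function $B$ of the sampled contexts and generated dialogues such that

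$$
\mathbf P(\mathbf{TD}_{\mathsf T}\le\mathbf{TD}_{\mathsf S}+B)\ge1-\eta
$$

for all environments, all laws of $(C,D,U)$ and all tests.

**Theorem 4.3.** *There is a universal $b_0>0$ with the following property. Let $2\le k<\infty$, $m\ge1$, $\eta\le1/16$ and $N\ge1$. For every certificate $B$, there are a context law and environments under which*

$$
\mathbf P(B>\tau+b_0\mathcal R)>\eta .
$$

**Sample Complexity.** By Theorems 4.2 and 4.3, a small slack $t$ is attainable exactly when, up to constants,

$$
n\gtrsim\frac{\log(1/\eta)}{t^2}\qquad\text{and}\qquad m\gtrsim\frac{k}{t^2\log(eNm)}+\frac{\sqrt k}{t}.
$$

More contexts reduce the number of dialogues needed per context, but only logarithmically, and never below order $\sqrt k/t$. Letting $k\to\infty$ shows that a uniform rate requires some restriction on the dialogues, such as coarsening.

For context-blind tests, the limiting slack no longer grows with $k$.

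**Corollary 4.4.** *Let $2\le k<\infty$, $N'=n/\log(2^{k+2}/\eta)\ge1$ and $L'=\min\{m,\log(eN'm)\}$. There is a statistic $\hat\kappa$ of the generated dialogues such that, with probability at least $1-\eta$,*

$$
\kappa\le\hat\kappa\le\kappa+O\big(N'^{-1/2}+(mL')^{-1/2}\big).
$$

*On this event, $|\mathbf{TD}_{\mathsf T}-\mathbf{TD}_{\mathsf S}|\le\gamma+\hat\kappa$ for all context-blind tests. Conversely, let $\eta\le1/16$, and let $B$ satisfy Definition 4.3 for context-blind tests only. On some instance, $B$ exceeds $\kappa+b_0(N^{-1/2}+(mL)^{-1/2})$ with probability greater than $\eta$.*

## 5 Conclusion

The terms $\varphi$ and $\delta$ of the energy bound can be replaced by a statistic of generated text, and we have determined the optimal slack of such a replacement. The work is theoretical: we report no experiments, and the constants in $\hat\Delta$ are conservative. The lower bound concerns the sampling design of Section 4.2. For context-blind tests, our rates match for each fixed $k$, and with universal constants as $n\to\infty$. Their exact dependence on $k$ at finite $n$ remains open.

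## A Properties of the Statistic

We show that $f$ has a small, nonnegative bias and bounded increments. We use the standard identity

$$
|t|=\frac2\pi\int_0^\infty\frac{1-\cos\omega t}{\omega^2}\,d\omega\qquad(t\in\mathbb R). \tag{4}
$$

### A.1 A One-Sided Bias

**Lemma A.1.** *For independent $X\sim\mathrm{Poi}(\lambda)$ and $Y\sim\mathrm{Poi}(\lambda')$, the mean $\Phi(\lambda,\lambda')=\mathbf Ef(X,Y)$ satisfies*

$$
0\le\Phi(\lambda,\lambda')-|\lambda-\lambda'|\le\min\big\{3(\lambda+\lambda'),\ 8\sqrt{\lambda+\lambda'}/\sigma\big\}.
$$

*Proof.* We have $\mathbf E(X)_r=\lambda^r$, and the series of $F$ converges absolutely everywhere. Hence $\Phi(\lambda,\lambda')=\sigma^{-2}F(\sigma\sqrt\lambda,\sigma\sqrt{\lambda'})$.

For real $t$, Eq. (4) and $1-\cos x\le x^2/2$ give

$$
0\le R(t)\le\min\{|t|,t^2/\pi\},\qquad |t|-R(t)\le4/\pi.
$$

Therefore

$$
t^2-R(t)^2\le\min\{t^2,8|t|/\pi\}\le\min\{t^2,\pi|t|\}.
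$$

Since $1-\cos x\ge2x^2/\pi^2$ for $|x|\le\pi$, we also have $R(t)\ge4\pi^{-3}\min\{t^2,\pi|t|\}$. As $32>\pi^3$, it follows that $8R(t)\ge t^2-R(t)^2$. Equivalently, $(R(t)+4)^2\ge t^2+16$. By Cauchy–Schwarz, for $a,b\ge0$,

$$
F(a,b)+16\ge\sqrt{((a-b)^2+16)((a+b)^2+16)}\ge|a^2-b^2|+16 .
$$

In the other direction, the upper bounds on $R$ give

$$
F(a,b)-|a^2-b^2|\le4R(a-b)+4R(a+b)\le\min\big\{\tfrac8\pi(a^2+b^2),\ 8\max(a,b)\big\}.
$$

Substitute $a=\sigma\sqrt\lambda$ and $b=\sigma\sqrt{\lambda'}$. ∎

### A.2 Moving from Poisson Counts to Gaussian Variables

**Lemma A.2.** *Let $\Gamma_j\sim\mathrm{Gamma}(j+\frac12,1)$ and $Z\sim\mathcal N(0,\frac12)$ be independent, and put $\xi_j=\sqrt{\Gamma_j}+\mathrm iZ$. Then $\mathbf E\,\xi_j^{2r}=(j)_r$ for all integers $j,r\ge0$.*

*Proof.* Let $J\sim\mathrm{Poi}(\lambda)$ be independent of these variables. Since $j!\,\Gamma(j+\frac12)=\sqrt\pi\,(2j)!/4^j$, the density of $\sqrt{\Gamma_J}$ on $(0,\infty)$ is

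$$
\sum_j\frac{e^{-\lambda}\lambda^j}{j!}\cdot\frac{2t^{2j}e^{-t^2}}{\Gamma(j+\frac12)}=\frac2{\sqrt\pi}e^{-t^2-\lambda}\cosh(2t\sqrt\lambda).
$$

This is the density of $|\sqrt\lambda+Z_0|$, where $Z_0$ is an independent copy of $Z$. The polynomial $t\mapsto\mathbf E(t+\mathrm iZ)^{2r}$ is even, and the law of $Z_0+\mathrm iZ$ is rotation invariant. Thus

$$
\mathbf E\,\xi_J^{2r}=\mathbf E(\sqrt\lambda+Z_0+\mathrm iZ)^{2r}=\lambda^r=\mathbf E(J)_r .
$$

Both $\mathbf E\xi_j^{2r}$ and $(j)_r$ grow polynomially in $j$. We may therefore multiply by $e^\lambda$ and compare power series in $\lambda$. ∎

### A.3 Bounded Increments

**Lemma A.3.** *Changing either argument of $f$ by one changes its value by at most $K$.*

*Proof.* By symmetry, consider the first argument. The function $G(a,b)=\partial_aF(a,b)/(2a)$ is entire and even in each variable.

*Real arguments.* We claim $|G|\le14$ on $\mathbb R^2$. From $R'(t)=\frac2\pi\int_0^t\frac{\sin x}{x}dx$ we get $|R'|\le2$ and $|R''(t)|\le\min\{1,1/|t|\}$. Let $a,b\ge0$.

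If $a\ge\max\{1,b/2\}$, then $|\partial_aF|\le4(a+b+4)\le28a$.

On the remaining range $0\le a<\max\{1,b/2\}$, use

$$
\partial_a^2F=R''(a-b)\big(R(a+b)+4\big)+2R'(a-b)R'(a+b)+\big(R(a-b)+4\big)R''(a+b).
$$

Each outer term has modulus at most $7$. For $b\le2$, this follows from $|a\pm b|\le3$. For $b>2$, it follows from $b/2\le|a\pm b|\le3b/2$. So $|\partial_a^2F|\le22$ on this range, and integrating from $\partial_aF(0,b)=0$ proves the claim.

*Complex arguments.* An entire function of exponential type at most $T$, bounded by $M$ on $\mathbb R$, is bounded by $Me^{T|\mathrm{Im}\,z|}$ on $\mathbb C$ (Boas, 1954, Theorem 6.2.4). Since $R$ has type at most $1$, $G$ has type at most $2$ in each variable. Applying the theorem to one variable at a time gives

$$
|G(a,b)|\le14\,e^{2|\mathrm{Im}\,a|+2|\mathrm{Im}\,b|}. \tag{5}
$$

*The increment.* Use $(j+1)_r-(j)_r=r(j)_{r-1}$ and Lemma A.2, with independent variables $\xi_j,\xi_l'$, to obtain

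$$
f(j+1,l)-f(j,l)=\mathbf E\,G(\sigma\xi_j,\sigma\xi'_l).
$$

Termwise integration is valid. Indeed, by (5) and Cauchy's estimates, the absolute Taylor series of $G$ is at most $56e^{4|a|+4|b|}$, which is integrable at $(\sigma\xi_j,\sigma\xi'_l)$. Finally, (5) bounds the modulus of the increment by

$$
14\big(\mathbf Ee^{2\sigma|Z|}\big)^2\le56e^{2\sigma^2}=K.\qquad∎
$$

## B Proofs

### B.1 The Population Bound (Theorem 4.1)

By the triangle inequality, $\mathbf{TD}_{\mathsf T}-\mathbf{TD}_{\mathsf S}$ is within $\gamma$ of

$$
\Delta_c=\mathbf E\sum_x\big(p_C(x)-q_C(x)\big)\,|H-h(x,U)|.
$$

(a) The last factor lies in $[0,1]$, and $p_C-q_C$ sums to zero. Hence $|\Delta_c|\le\tau$.

(b) Put $A_{t,U}=\{x:h(x,U)>t\}$. Then

$$
|H-h(x,U)|=\int_0^1\big|1\{H>t\}-1\{x\in A_{t,U}\}\big|\,dt .
$$

Summing the integrand against $p_C-q_C$ gives $\pm(p_C-q_C)(A_{t,U})$. Since $U$ is independent of $C$, its expected modulus is at most $\kappa$.

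(c) Replacing $H$ by $g(x,U)$ in $\Delta_c$ changes it by at most $\varphi_\star$. Because $U$ is independent of each $\tilde D_i$, the resulting expression equals $\sum_x(\bar p(x)-\bar q(x))b(x)$, where $b(x)=\mathbf E|g(x,U)-h(x,U)|\in[0,1]$. Its modulus is at most $(\varepsilon_c\sum_xb(x)^2)^{1/2}\le\sqrt{\varepsilon_c\delta}$. Combine this with (a). The bounds on $\varphi_\star$ follow from $|p_C-q_C|\le p_C+q_C$ and $|g-H|\le1$.

(d) Take $U=C$ and $h(d,u)=1\{p_u(c(d))>q_u(c(d))\}$. Let $D$ be the first $x$, in a fixed enumeration of $c(\mathcal D)$, with $p_C(x)\le q_C(x)$. Then $H=0$, $\gamma=0$ and $\Delta_c=\tau$.

For the second claim, a constant test suffices if $\kappa=0$. Otherwise a maximizing set $A$ is nonempty and proper. Take $U$ constant and $h(d,u)=1\{c(d)\in A\}$. Choose $D\in c(\mathcal D)\setminus A$ when $p_C(A)>q_C(A)$, and $D\in A$ otherwise. Then $\gamma=0$ and $\Delta_c=\kappa$. ∎

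### B.2 The Main Bound (Theorem 4.2)

By Theorem 4.1(a), it suffices to prove (3).

**Bias.** Put

$$
\phi(C)=\frac1{2\nu}\sum_x\Phi\big(\nu p_C(x),\nu q_C(x)\big).
$$

Lemma A.1 and $\sigma\sqrt{2\nu}=\sqrt{mL}/8$ give

$$
0\le\phi(C)\le4,\qquad \tau\le\mathbf E\phi(C)\le\tau+64\Lambda(mL). \tag{6}
$$

**Truncation.** Given $C$, extend both lists of dialogues to infinite i.i.d. sequences. Let $I,J\sim\mathrm{Poi}(\nu)$ be independent of them and of each other. Then $X_I(x)$ and $Y_J(x)$ are independent Poisson variables with means $\nu p_C(x)$ and $\nu q_C(x)$. By Lemma A.3 and $f(0,0)=0$,

$$
\sum_x|f(X_I(x),Y_J(x))|\le K(I+J).
$$

So $\phi(C)$ is the conditional mean of $\frac1{2\nu}\sum_xf(X_I(x),Y_J(x))$. The quantity $\mathbf E[W\mid C]$ is the same mean with the factor $1\{I,J\le m\}$ inserted. Consequently

$$
\big|\mathbf E[W\mid C]-\phi(C)\big|\le\frac K\nu\mathbf E\big[(I+J)1\{I>m\}\big]\le2K\,\mathbf P(I\ge m)\le2Ke^{-m}. \tag{7}
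$$

The last step uses $\mathbf P(I\ge m)\le\nu^m/m!\le(e/8)^m\le e^{-m}$.

**Concentration.** Let $C_1,\dots,C_n$ be the sampled contexts. By Hoeffding's inequality and (6), with probability at least $1-\eta/2$,

$$
\Big|\frac1n\sum_i\phi(C_i)-\mathbf E\phi(C)\Big|\le\frac3{\sqrt N}.
$$

Given the contexts, $\overline W$ is a function of $2nm$ independent dialogues. For each $(j,l)$, replacing one dialogue changes at most two counts, each by one. It therefore changes $\overline W$ by at most $K/(\nu n)=8K/(mn)$. By McDiarmid's inequality, with probability at least $1-2e^{-n/N}=1-\eta/2$,

$$
\big|\overline W-\mathbf E[\overline W\mid C_1,\dots,C_n]\big|\le\frac{8K}{\sqrt{Nm}}.
$$

On both events, (7) gives $|\overline W-\mathbf E\phi(C)|\le\rho$. Hence

$$
\tau\le\hat\Delta\le\tau+64\Lambda(mL)+2\rho .
$$

**The Size of $\rho$.** Since $e^L\le eNm$,

$$
\frac K{\sqrt{Nm}}\lesssim\frac{e^{-L/8}}{(Nm)^{1/4}}\lesssim\frac1{(NmL)^{1/4}}\le\frac1{\sqrt N}+\frac1{\sqrt{mL}}.
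$$

Since $L\le m$, we have $Ke^{-m}\lesssim1/m\le(mL)^{-1/2}$. Finally, $\Lambda(t)\ge t^{-1/2}$ for $t\ge1$, because each summand is at least $\mu_C(x)/\sqrt t$. Thus $\rho\lesssim N^{-1/2}+\Lambda(mL)$. ∎

### B.3 Two Populations That Look Alike

We start in one dimension and then move to the simplex.

**Lemma B.1.** *There are probability densities $\psi_0,\psi_1$ on $\mathbb R$ with finite third absolute moments and $\int|t|\psi_1>\int|t|\psi_0$ such that, for every entire $\Psi$ and every $y\ge0$,*

$$
\Big|\int_{\mathbb R}\Psi\,(\psi_1-\psi_0)\Big|\lesssim e^{-y}\sup_{|\mathrm{Im}\,t|\le y}|\Psi(t)|
$$

*whenever the supremum is finite.*

*Proof.* Let $\psi$ be the probability density proportional to $(\sin t/t)^6$. Its Fourier transform $\hat\psi$ is a positive multiple of the sixfold convolution of $1_{[-1,1]}$. So $\hat\psi$ is positive on $(-6,6)$ and zero elsewhere. Set

$$
\psi_0(t)=\psi(t)(1+\cos7t),\qquad\psi_1(t)=\psi(t)(1-\cos7t).
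$$

These are densities because $\hat\psi(7)=0$, and they have finite third absolute moments. By (4) and Fubini's theorem,

$$
\int|t|(\psi_1-\psi_0)=-2\int|t|\psi(t)\cos 7t\,dt=\frac2\pi\int_1^{13}\frac{\hat\psi(7-\omega)}{\omega^2}\,d\omega>0 .
$$

For the last claim, write $\psi_1-\psi_0=-\psi(t)(e^{7\mathrm it}+e^{-7\mathrm it})$. We have $|\psi(x+\mathrm iy)|\lesssim e^{6|y|}\min\{1,x^{-6}\}$. We may therefore shift the integral of $\Psi\psi e^{\pm7\mathrm it}$ to the line $\mathrm{Im}\,t=\pm y$, where the exponential has modulus $e^{-7y}$. ∎

**Lemma B.2.** *For $2\le k<\infty$, there are laws $\Pi_0,\Pi_1$ on pairs $(p,q)$ of distributions on $\{1,\dots,k\}$ with the following properties.*

*(i) The means $\tau_j=\mathbf E_{\Pi_j}\mathrm{TV}(p,q)$ satisfy $\tau_1-\tau_0\gtrsim\min\{1,\sqrt{k/(mL)}\}$.*

*(ii) The mixtures $P_j=\mathbf E_{\Pi_j}[p^{\otimes m}\otimes q^{\otimes m}]$ satisfy $\mathrm{TV}(P_0,P_1)\le1/(8N)$. If $L=m$, they are equal.*

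*Proof.* Let $\beta>4$ be a large universal constant, and set

$$
\ell=\min\{\lfloor k/2\rfloor,\lfloor mL\rfloor\},\qquad\Omega=\beta\sqrt{mL},\qquad a=\frac1{\beta\sqrt\ell}.
$$

*Construction.* Under $\Pi_j$, draw $V_1,\dots,V_\ell$ independently from $\psi_j$. Index the coordinates of $\mathbb R^{2\ell+1}$ by $0$ and by $(i,\pm)$ for $i\le\ell$. Define

$$
z_0=0,\qquad z_{i,\pm}=\frac{a\pm V_i/\Omega}{\sqrt2},\qquad Q(z)=ze_0^{\mathrm T}-e_0z^{\mathrm T},\qquad v=e^{Q(z)}e_0 .
$$

For real $z$,

$$
v=\cos\|z\|\,e_0+\frac{\sin\|z\|}{\|z\|}\,z
$$

is a unit vector. Its squared coordinates form a distribution $p^*$. Let $q^*$ be obtained from $p^*$ by exchanging $(i,+)$ and $(i,-)$ for every $i$. Merge the symbol $0$ into $(1,+)$ in both distributions. This gives $p$ and $q$ on $2\ell\le k$ symbols.

*Proof of (i).* Since $p^*(0)=q^*(0)$, merging does not affect their distance. Thus

$$
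\mathrm{TV}(p,q)=\frac{2a}\Omega\cdot\frac{\sin^2\|z\|}{\|z\|^2}\sum_i|V_i|,\qquad\|z\|^2=\beta^{-2}+\Omega^{-2}\sum_iV_i^2 .
$$

Finite third moments and $\ell/\Omega^2\le\beta^{-2}$ give $\mathbf E[|V_1|\,\|z\|^2]\lesssim\beta^{-2}$. Using $1-t^2\le\sin^2t/t^2\le1$, we obtain

$$
\tau_j=\frac2{\beta^2}\sqrt{\frac{\ell}{mL}}\,\Big(\int|t|\psi_j+O(\beta^{-2})\Big).
$$

For large $\beta$, (i) follows from Lemma B.1 and $\ell\ge\min\{k,mL\}/3$.

*Proof of (ii).* Exchanging and merging symbols are fixed operations on samples. It therefore suffices to compare the two laws of $2m$ draws from $p^*$. Given $V$, an event $E$ for these draws has probability

$$
\Psi(V)=\sum_{(x_1,\dots,x_{2m})\in E}\ \prod_{r=1}^{2m}v_{x_r}^2 .
$$

The matrix exponential extends $\Psi$ to an entire function of $V$. It satisfies $|\Psi|\le\|v\|^{4m}$, where the norm is Hermitian.

Give one coordinate $V_i$ imaginary part $y$, keep the others real, and put $s=|y|/\Omega$. Then $Q(z)$ is the real skew-symmetric matrix $Q(\mathrm{Re}\,z)$ plus a perturbation of operator norm $s$. The matrices $e^{tQ(\mathrm{Re}\,z)}$ are orthogonal for real $t$. So the $r$-th term of the Duhamel expansion has norm at most $s^r/r!$, and

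$$
\|e^{Q(z)}-e^{Q(\mathrm{Re}\,z)}\|\le e^s-1 .
$$

Hence $\|v\|\le e^s$ and $\|\mathrm{Im}\,v\|\le e^s-1$. Also, $Q(z)^{\mathrm T}=-Q(z)$ implies $v^{\mathrm T}v=1$, so $\|v\|^2=1+2\|\mathrm{Im}\,v\|^2$. For $s\le1$, this is at most $1+2(e-1)^2s^2\le e^{6s^2}$. For $s\ge1$, we have $e^{2s}\le e^{6s^2}$. In all cases,

$$
|\Psi|\le\exp\big(\min\{4ms,12ms^2\}\big).
$$

Now change the laws of $V_1,\dots,V_\ell$ from $\psi_0$ to $\psi_1$ one at a time, applying Lemma B.1 with the other coordinates fixed. For every $y\ge0$,

$$
\mathrm{TV}(P_0,P_1)\lesssim\ell\,\exp\Big(\min\Big\{\frac{4my}\Omega,\frac{12my^2}{\Omega^2}\Big\}-y\Big).
$$

If $L=m$, then $4m/\Omega=4/\beta<1$, and letting $y\to\infty$ gives $P_0=P_1$. Otherwise $L=\log(eNm)$. Taking $y=\Omega^2/(24m)$ and using $\ell\le m^2$ gives

$$
\mathrm{TV}(P_0,P_1)\lesssim m^2(eNm)^{-\beta^2/48}.
$$

The implied constant does not depend on $\beta$. For large $\beta$, the distance is therefore at most $1/(8N)$. ∎

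### B.4 The Lower Bound (Theorem 4.3)

The law of $B$ depends only on the context law and the environments. By Theorem 4.1(d), every certificate therefore satisfies $\mathbf P(B\ge\tau)\ge1-\eta$ on every instance. For a number $\zeta>0$, consider the statement

$$
\mathbf P(B>\tau+\zeta/4)\le\eta\quad\text{on every instance}. \tag{8}
$$

We refute (8) for one $\zeta\gtrsim\min\{1,\sqrt{k/(mL)}\}$ and for one $\zeta\gtrsim N^{-1/2}$. Taking the larger proves the theorem.

**Too Few Dialogues per Context.** Take $\zeta=\tau_1-\tau_0$ from Lemma B.2, and let $E=\{B\ge\tau_0+\zeta/2\}$. For $j\in\{0,1\}$, form a random instance as follows. Let $C$ be uniform on $\{1,\dots,M\}$, and assign to each context an independent pair drawn from $\Pi_j$. Write $\mathbf P_j$ for probability over the instance, the sample and any randomness in $B$.

As $M\to\infty$, the value of $\tau$ converges in probability to $\tau_j$. Validity and (8) would then give

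$$
\mathbf P_0(E)+\mathbf P_1(E^c)\le2\eta+o(1).
$$

On the other hand, the sampled contexts have the same law in both cases, and they are distinct with probability $1-o(1)$. Given distinct contexts, the dialogues have law $P_j^{\otimes n}$. Coupling the $n$ blocks independently gives

$$
\mathbf P_0(E)+\mathbf P_1(E^c)\ge\Big(1-\frac1{8N}\Big)^n-o(1)\ge(\eta/4)^{1/4}-o(1).
$$

This is a contradiction, since $(\eta/4)^{1/4}>2\eta$.

**Too Few Contexts.** Use two contexts. In the first, the environments deterministically output different dialogues. In the second, they output the same dialogue. Then $\tau$ is the probability of the first context.

Let this probability be $1/2$ under $\mathbf P_0$ and $1/2+\zeta$ under $\mathbf P_1$, where $\zeta=1/(4\sqrt N)$. The sample laws satisfy

$$
\mathrm{KL}(\mathbf P_1\|\mathbf P_0)\le4n\zeta^2=\tfrac14\log(4/\eta).
$$

The Bretagnolle–Huber inequality (Tsybakov, 2009, Lemma 2.6) gives, for every event $E$,

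$$
\mathbf P_0(E)+\mathbf P_1(E^c)\ge\tfrac12e^{-\mathrm{KL}(\mathbf P_1\|\mathbf P_0)}\ge\tfrac12(\eta/4)^{1/4}>2\eta,
$$

where the last step uses $\eta\le1/16$. For $E=\{B\ge1/2+\zeta/2\}$, validity and (8) would bound the left side by $2\eta$. ∎

### B.5 Context-Blind Tests (Corollary 4.4)

For each $A\subseteq c(\mathcal D)$, compute the statistic $\hat\Delta_A$ of Definition 4.2 from the binary labels $1\{c(\cdot)\in A\}$, at level $\eta2^{-k}$. The conditional variation of these labels is $\mathbf E|p_C(A)-q_C(A)|$. Put $\hat\kappa=\max_A\hat\Delta_A$. Inequality (3) for two clusters and a union bound give the stated bounds on $\hat\kappa$. Theorem 4.1(b) then gives the adaptation bound.

For the converse, restrict to environments supported on two fixed dialogues, where $\kappa=\tau$. By the context-blind part of Theorem 4.1(d), $B$ still satisfies $\mathbf P(B\ge\tau)\ge1-\eta$ on these instances. This is the only property of certificates used in Section B.4, so that proof applies with $k=2$. ∎
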